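\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Agg}{Agg}
\DeclareMathOperator{\Step}{Step}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\grp}{grp}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\err}{err}

\title{A Sharp Separation Threshold for\\ Generalizable and Private $k$-Means Centers}
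\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a $k$-means instance $\phi$-separated if $\opt_k\le\phi^2\opt_{k-1}$. Even on such an instance, one point can move the optimal centers by $\Omega(\phi^2)$, so no amount of data lets a differentially private algorithm converge to them. Shechner, Sheffet and Stemmer asked for a better notion of ``core centers'' that is insensitive to single points and generalizes. We determine exactly when such a notion exists. A deterministic choice of $k+t$ centers can have both vanishing sensitivity and an approximation ratio independent of $k$ if and only if
\[
\phi^2<\frac{t+1}{t+2}.
\]
Thus $k$ centers suffice exactly when $\phi^2<1/2$, and every $\phi<1$ needs exactly $\lfloor\phi^2/(1-\phi^2)\rfloor$ extra centers, in every dimension. Below the threshold our centers have sensitivity $O(1/n)$ and generalize at the rate $O(1/\sqrt n)$. They can be released privately in polynomial time with error $\tilde O(\sqrt d/(\eps n))$. The factors hidden in these three bounds are polynomial in $k$ and in the inverse of the average $(k-1)$-means cost. At and above the threshold, the ratio must grow linearly in $k$, already on the line.
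\end{abstract}

\section{Introduction}

Stability has two meanings in private clustering. An \emph{input} is stable if it has a pronounced cluster structure. An \emph{algorithm} is stable if no single point has much influence on its output, as differential privacy~\cite{DMNS} demands. Beginning with Nissim, Raskhodnikova and Smith~\cite{NRS}, a line of work has used the first kind of stability to obtain the second~\cite{WWS,HL,SSS,CKMST,FC}.

Its original goal, recovering the optimal centers, runs into a barrier. Huang and Liu~\cite{HL} showed that on $\phi$-separated inputs the best possible private error is $\Theta(\phi^2)$, and this does not decrease with the number of points. The fault lies with the target, because the optimal centers jump when two clusterings are nearly tied. Shechner's thesis~\cite{She}, based on work with Sheffet and Stemmer~\cite{SSS}, therefore closes by asking for a different target. It suggests ``core centers'' that represent the points with a clear preference among the centers, observes that this description is circular, and poses the problem of defining clustering in a way that generalizes.

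In this paper we solve that problem for $k$-means under the separation condition used in those works, for every value of the separation parameter.

\subsection{Our Setting}

Let $\BB$ be the closed unit ball of $\R^d$ and let $k\ge2$. We identify a database $X\in\BB^n$ with its empirical distribution, so all costs are averages. For a distribution $P$ on $\BB$ and a set of centers $C$, let
\[
\cost_P(C)=\E_{x\sim P}\dist(x,C)^2,\qquad \opt_k(P)=\min_{|C|\le k}\cost_P(C).
\]

\begin{definition}[Separation~\cite{ORSS}]
$P$ is \emph{$\phi$-separated} if $\opt_k(P)\le\phi^2\opt_{k-1}(P)$. For $\tau\in(0,1]$, the class $\PP(\phi,\tau)$ consists of the $\phi$-separated distributions with $\opt_{k-1}(P)\ge\tau$.
\end{definition}

As in~\cite{HL,SSS}, some lower bound on $\opt_{k-1}$ is needed, since otherwise a cluster may consist of one person. The \emph{Wasserstein distance} between unordered $K$-tuples is
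\[
d_W(C,C')=\min_{\pi}\Big(\sum_{i}\|c_i-c'_{\pi(i)}\|^2\Big)^{1/2},
\]
where $\pi$ ranges over permutations. Two databases are \emph{neighbors} if one is obtained from the other by replacing a point. We formalize a ``definition of clustering'' as follows.

\begin{definition}[Clustering rule]
A \emph{rule} with $K$ centers is a deterministic map $F$ from distributions on $\BB$ to unordered $K$-tuples of points. It has \emph{ratio} $\rho$ if $\cost_P(F(P))\le\rho\cdot\opt_k(P)$ for all $P\in\PP(\phi,\tau)$. Its \emph{sensitivity} at size $n$ is the supremum of $d_W(F(X),F(X'))$ over neighbors $X,X'\in\PP(\phi,\tau)$ of size $n$.
\end{definition}

The optimal centers form a rule with ratio $1$ whose sensitivity does not tend to zero. A constant map has sensitivity zero and no finite ratio.

\begin{question}
For which $\phi$ is there a rule that has a constant ratio, and that can be estimated with vanishing error, either from samples or under differential privacy?
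\end{question}

\subsection{Our Contribution and Organization}

Our main result is the construction of such a rule. We call its output the \emph{core centers}.

\begin{theorem}\label{thm:main}
Let $t\ge0$ be an integer, let $\phi^2<\frac{t+1}{t+2}$, and put $\eta=\frac14\big(1-\frac{t+2}{t+1}\phi^2\big)$. For all $k,d,\tau$ there are a rule $F$ with $k+t$ centers and a number $S=\poly(k,t,1/\eta,1/\tau)$ for which the following hold, for all $\eps,\delta,\beta\in(0,1/2]$.
\begin{enumerate}[itemsep=1pt]
\item \emph{(Cost.)} $F$ has ratio $((t+1)/\eta)^{O(1)}$ on $\PP(\phi,\tau)$. If $t=0$, it has ratio $1+\eta^{-O(1)}\phi^2$.
\item \emph{(Sensitivity.)} If $X\in\PP(\phi,\tau)$ has $n$ points and $X'$ is any neighbor of $X$, then $d_W(F(X),F(X'))\le S/n$.
\item \emph{(Generalization.)} If $P\in\PP(\phi,\tau)$ and $X\sim P^n$, then with probability at least $1-\beta$ we have $d_W(F(X),F(P))\le S\sqrt{\log(1/\beta)/n}$.
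\item \emph{(Privacy.)} There is an algorithm that is $(\eps,\delta)$-differentially private on all inputs and, on $X\in\PP(\phi,\tau)$, returns with probability at least $1-\beta$ a tuple $\hat C$ with
\[
d_W(\hat C,F(X))\le\frac{S\sqrt d\,\log(1/(\beta\delta))}{\eps n}.
\]
For fixed $\phi$ and $t$ it runs in time $\poly(n,d,k,1/\tau,\log(1/(\beta\delta)))$.
\end{enumerate}
\end{theorem}

The ratio does not depend on $k$, $d$ or $\tau$. The condition on $\phi$ cannot be relaxed, even to an equality.

\begin{theorem}\label{thm:lower}
Let $\phi^2\ge\frac{t+1}{t+2}$, $k\ge4(t+1)$, $\tau\le k^{-6}$ and $d\ge1$. Every rule with $k+t$ centers and ratio less than $\frac{k}{64(t+1)^2}$ has sensitivity larger than $k^{-4}$ for infinitely many $n$.
\end{theorem}

Such a rule cannot be estimated with vanishing error, either privately or from samples (Corollary~\ref{cor:lower}). The two theorems give a complete characterization.

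\begin{corollary}
Fix $\phi\in(0,1)$ and an integer $t\ge0$. Rules with $k+t$ centers, vanishing sensitivity, and a ratio depending only on $\phi$ and $t$ exist for all $k,d,\tau$ if and only if $t\ge\lfloor\phi^2/(1-\phi^2)\rfloor$.
\end{corollary}

For comparison, every $\phi<1$ admits a polynomial-time approximation scheme with $k$ centers~\cite{ABS}. So for $1/2\le\phi^2<1$, good sets of $k$ centers are easy to find but cannot be chosen stably. For small $\phi$ our rule keeps the ratio $1+O(\phi^2)$ of~\cite{SSS}. Theorem~\ref{thm:small} shows that this ratio is optimal among rules with vanishing sensitivity.

\begin{table}[ht]
\centering\small
\caption{Private recovery of centers on separated inputs, for fixed $k$ and $\tau$.}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Separation}&\textbf{Target}&\textbf{Error in $d_W$}&\textbf{Ratio}\\\hline\hline
Huang and Liu~\cite{HL}&small $\phi$&optimal centers&$\Theta(\phi^2)$&--\\\hline
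Shechner et al.~\cite{SSS}&small $\phi$&optimal centers&$O(\phi^2)$&$1+O(\phi^2)$\\\hline
This work&small $\phi$&$k$ core centers&$\tilde O(\sqrt d/(\eps n))$&$1+O(\phi^2)$\\\hline
This work&$\phi^2<\frac{t+1}{t+2}$&$k+t$ core centers&$\tilde O(\sqrt d/(\eps n))$&$O_{\phi,t}(1)$\\\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
When $\phi$ is tiny, any two good solutions are matched by proximity, and one can average the solutions of many subsamples. This fails before the threshold is reached. Put weight $2$ at the origin and weight $1$ at each of $k$ orthonormal vectors. Then $\opt_k/\opt_{k-1}=4/9$. There are $k$ optimal solutions, and the nearest-center map between two of them is not a bijection.

Section~\ref{sec:agg} gives an aggregator that needs no matching. Each subsample reports a function $r$, where $r(x)$ says how close to $x$ a center ought to be. The reports need only agree up to a constant factor. The aggregator is Lipschitz in the distribution of reports. Its loss depends only on the number $s$ of centers that are not far from all others, relative to their own value of $r$.

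Section~\ref{sec:sketch} makes $s$ a constant. We give a very small value of $r$ to every concentrated cluster that appears in \emph{more than half} of the subsample solutions. All but $O_{\phi,t}(1)$ optimal clusters are of this kind. The difficulty is that different solutions contain different such clusters, and all of them must fit into $k+t$ centers. Any two of them appear in a common solution, so merging them costs about $\opt_{k-1}-\opt_k$ or more. We deduce that the optimum pays this amount for each center that we need beyond $k$. There can therefore be only about $\opt_k/(\opt_{k-1}-\opt_k)$ of these, which is the threshold.

Section~\ref{sec:core} defines the rule, and Section~\ref{sec:private} releases it privately. Section~\ref{sec:lower} proves the lower bounds.

\section{Related Literature}

\subsection{Prior work on private clustering}
The works~\cite{NRS,WWS,HL,SSS} aim at the optimal centers under strong separation. The closest predecessors of our algorithm are those of Cohen et al.~\cite{CKMST} and Tsfadia et al.~\cite{FC}. They privately average $k$-tuples that can be matched by proximity, and so they implicitly have a stable target when $\phi$ is sufficiently small. We borrow from~\cite{FC} and from Ashtiani and Liaw~\cite{AL} the idea of weighting a report by the number of reports that agree with it. Our last step softens the Lloyd step of~\cite{SSS}, and our release uses propose-test-release~\cite{DL}.

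If only the cost matters, private algorithms nearly match the non-private ratio on all inputs, up to an additive error~\cite{GKM,DHS}. These guarantees do not say that two runs return nearby centers.

\subsection{Prior work on stable instances}
Separation is due to Ostrovsky et al.~\cite{ORSS}. Awasthi, Blum and Sheffet~\cite{ABS} gave an approximation scheme for every $\phi<1$, and Cohen-Addad and Schwiegelshohn~\cite{CS} showed that local search is one. We use the observation of~\cite{ABS} that all but a constant number of clusters are cheap. The radius function in Section~\ref{sec:sketch} is a variant of that of Mettu and Plaxton~\cite{MP}, and the pruning step there is Plesn\'ik's greedy procedure~\cite{Ple}.

\subsection{Other related work}
Empirical $k$-means centers converge when the population optimum is unique~\cite{Pol}, and ties cause instability~\cite{BLP}. Replicable clustering~\cite{EKMVZ} breaks ties with a random seed shared between runs. Its output is not determined by the distribution alone, so Theorem~\ref{thm:lower} does not apply to it.

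Deterministic Lipschitz clustering of finite sets in the Hausdorff metric has been studied by Kovalev~\cite{Kov,Kov26}, and Akofor and Kovalev~\cite{AK} found topological obstructions to it. Fixed-point arguments also give lower bounds for list replicability~\cite{CMY,DPVV}. Our use of Sperner's lemma is in that tradition. We know of no earlier result that locates the separation at which stable centers begin to exist.

\section{Preliminaries}

We write $B(x,\rho)$ for a closed ball. The \emph{cell} of a center is the set of points assigned to it, with ties broken in a fixed way. The \emph{mass} of a cell $V$ is $P(V)$, and its \emph{cost} with center $z$ is $\int_V\|x-z\|^2dP$. If $z$ is the mean of $V$, then moving the center to $z'$ adds exactly $P(V)\|z-z'\|^2$ to this cost. Optimal centers are the means of their cells. For positive weights $\lambda_i$ and any points $z_i,a$,
\begin{equation}\label{eq:var}
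\sum_i\lambda_i\|z_i-a\|^2\ \ge\ \frac{\sum_{i<j}\lambda_i\lambda_j\|z_i-z_j\|^2}{\sum_i\lambda_i},
\end{equation}
with equality when $a$ is the weighted mean.

\begin{theorem}[\cite{ABS}]\label{thm:abs}
For all constants $\alpha,\eta>0$ there is a randomized polynomial-time algorithm that returns a $(1+\eta)$-approximation on every Euclidean $k$-means instance with $\opt_{k-1}>(1+\alpha)\opt_k$.
\end{theorem}

Its success probability can be amplified by repetition. On other instances we stop it at its time bound and take arbitrary centers if it has returned none.

\begin{theorem}[\cite{BDL}]\label{thm:bdl}
If $P$ is a distribution on $\BB$ and $X\sim P^m$, then the expected supremum of $|\cost_X(C)-\cost_P(C)|$ over all $C\subseteq\BB$ with $|C|\le k$ is $O(k/\sqrt m)$.
\end{theorem}

\begin{lemma}[Sperner's lemma for the standard triangulation]\label{lem:sperner}
Let $q,Q$ be positive integers. Label every $x\in\mathbb Z_{\ge0}^q$ that has $\sum_jx_j=Q$ by an index $j$ with $x_j>0$. Then there are $q$ such vectors with distinct labels, any two of which differ by at most $1$ in every coordinate.
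\end{lemma}

An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. We use the Laplace mechanism, the Gaussian mechanism and simple composition~\cite{DR}. We also use the inequalities of Hoeffding (including its dimension-free form for vectors), McDiarmid, Efron--Stein and Dvoretzky--Kiefer--Wolfowitz. Running times count operations on real numbers.

\section{Aggregating Solutions That Cannot Be Matched}\label{sec:agg}

Fix an integer $K$ and a number $L\ge2$.

\begin{definition}[Sketch]
A \emph{sketch} is a nonempty list of at most $K$ pairs $(a,\rho_a)$, with distinct centers $a\in\BB$ and radii $\rho_a>0$. We identify it with the function
\[
r(x)=\min_a\big(\|x-a\|+\rho_a\big),\qquad x\in\R^d,
\]
and write $a_r(x)$ for the first center attaining the minimum.
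\end{definition}

The function $r$ is $1$-Lipschitz. Moreover $\|x-a_r(x)\|\le r(x)$, and $r\le r(x)$ on the whole segment from $x$ to $a_r(x)$.

Two sketches are \emph{friends} if they are within a factor $L$ of each other everywhere. For a distribution $\nu$ over sketches, let $\fr_\nu(r)$ be the probability that a draw from $\nu$ is a friend of $r$, and let $\kappa(\nu)=\E_{r\sim\nu}\fr_\nu(r)$. A sketch $r_0$ is a \emph{hub} of $\nu$ if $\fr_\nu(r_0)\ge1/2$. Set
\[
\lambda_0=L^8,\quad\lambda_1=\lambda_0^6,\quad\lambda_2=\lambda_1^{24},\quad\lambda_3=\lambda_2^6,\quad\lambda_4=\lambda_3^2,\quad H=\lambda_4^3 .
\]
A center $a$ of $r_0$ is \emph{isolated} if all other centers of $r_0$ are farther than $H^2r_0(a)$ from it. Let $s(r_0)$ be one plus the number of centers that are not isolated. Finally, for a vector-valued function $f$ of sketches, put
\[
\err_f(\nu,\nu')=\E_{r\sim\nu'}|\fr_\nu(r)-\fr_{\nu'}(r)|+\|\E_\nu f-\E_{\nu'}f\|.
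\]

\begin{theorem}\label{thm:agg}
There is a map $\Agg$ from distributions over sketches to unordered $K$-tuples in $\BB$ with the following properties.
\begin{enumerate}[itemsep=1pt]
\item If $\kappa(\nu)\ge3/4$ and $r_0$ is a hub of $\nu$, then $\dist(x,\Agg(\nu))\le s(r_0)H^2r_0(x)$ for all $x$.
\item If $\kappa(\nu)\ge0.8$, there is a function $f$ with $\|f\|\le1$ such that every $\nu'$ satisfies
\[
d_W(\Agg(\nu),\Agg(\nu'))\le O(K^4)\cdot\err_f(\nu,\nu').
\]
\item If $\nu$ is uniform on a given list, then $\Agg(\nu)$ can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\subsection{Deep points}

Fix a sketch $r_0$, and let $\RR$ be the family of sketches that are within a factor $L^2$ of $r_0$. Write $s=s(r_0)$, and call $a_{r_0}(x)$ the \emph{color} of $x$. There are at most $K$ colors.

Let $\lambda_0\le\lambda\le\lambda_4$. The \emph{basin} of $x$, for $r$ and $\lambda$, is the connected component containing $x$ of the open set $\{z:r(z)<(H/\lambda)r(x)\}$. The point $x$ is \emph{$\lambda$-deep} for $r$ if $r\ge r(x)/\lambda$ throughout its basin. Let $\GG_r(\lambda)$ be the graph on all $\lambda$-deep points in which $x$ and $x'$ are adjacent when $\|x-x'\|\le\lambda\min\{r(x),r(x')\}$. Every vertex is adjacent to itself, and the graph grows with $\lambda$.

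\begin{lemma}\label{lem:transfer}
Let $r,r'\in\RR$. The following hold whenever all the levels involved lie in $[\lambda_0,\lambda_4]$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\GG_r(\lambda)\subseteq\GG_{r'}(\lambda^2)$.
\item If $x$ is $\lambda$-deep for $r$, then so is $a_r(x)$, and $r(x)/\lambda\le r(a_r(x))\le r(x)$.
\item If $x,x'$ are adjacent in $\GG_r(\lambda)$, then $x,x',a_{r'}(x),a_{r'}(x')$ are pairwise adjacent in $\GG_{r'}(\lambda^6)$.
\item Points of the same color that are $\lambda$-deep for $r_0$ are adjacent in $\GG_{r_0}(\lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sketches $r,r'$ are within a factor $L^4\le\sqrt\lambda$. So the basin of $x$ for $(r',\lambda^2)$ lies in its basin for $(r,\lambda)$. If $x$ is $\lambda$-deep for $r$, then on this basin $r'\ge r(x)/\lambda^{3/2}\ge r'(x)/\lambda^2$. Edges are clearly preserved.

(b) The segment from $x$ to $a=a_r(x)$ lies in the basin of $x$, which gives the inequalities. Since $r(a)\le r(x)$, the basin of $a$ lies in that of $x$. On it, $r\ge r(x)/\lambda\ge r(a)/\lambda$.

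(c) By (a), the points $x,x'$ are adjacent in $\GG_{r'}(\lambda^2)$. Let $h$ be the smaller of $r'(x),r'(x')$. The larger is at most $(\lambda^2+1)h$, so the four points are within $(2\lambda^2+2)h$ of each other. By (b) they are all $\lambda^2$-deep and have $r'\ge h/\lambda^2$. Finally, $(2\lambda^2+2)\lambda^2\le\lambda^6$.

(d) By (b), the values $r_0(x),r_0(x')$ are within a factor $\lambda$. Also $\|x-x'\|\le r_0(x)+r_0(x')$.
\end{proof}

\begin{lemma}\label{lem:diam}
If $x,x'$ are connected in $\GG_{r_0}(\lambda_4)$, then $\|x-x'\|\le sHr_0(x)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_4$. Take a path from $x$ to $x'$, and let $h$ be the largest value of $r_0$ at one of its vertices. We have $r_0\le(\lambda+1)h<(H/\lambda)h$ on the segments between consecutive vertices, and on the segments from vertices to their colors. All these segments thus lie in the basin of a maximizing vertex. Hence all vertices of the path, and their colors, have $r_0\ge h/\lambda$.

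Consecutive colors are within $(\lambda+2)h\le H\cdot h/\lambda$ of each other. If they differ, then neither is isolated. So the path has at most $s$ colors. After shortcutting repeated colors we obtain $\|x-x'\|\le2h+(s-1)(\lambda+2)h\le sHr_0(x)$.
\end{proof}

\begin{lemma}\label{lem:descent}
For every $x$ there is a point $a$ that is $\lambda_0$-deep for $r_0$ and satisfies $r_0(a)\le r_0(x)$ and $\|x-a\|\le(1+2sH)r_0(x)$.
\end{lemma}

\begin{proof}
We show that if a center $a$ of $r_0$ is not $\lambda_0$-deep, then another center $a'$ has $r_0(a')\le r_0(a)/2$ and $\|a-a'\|\le sHr_0(a)$. The lemma follows by iterating from $a_{r_0}(x)$ and summing a geometric series.

Let $h=(H/\lambda_0)r_0(a)$. The basin of $a$ contains a point $z$ with $r_0(z)<r_0(a)/\lambda_0$. The set $\{r_0<h\}$ is a union of open balls of radius less than $h$ around centers of $r_0$. Hence there is a sequence of distinct centers from $a$ to $a_{r_0}(z)$ whose consecutive distances are less than $2h$. Let $a'$ be the first center after $a$ that is either isolated or last. It is reached in at most $s$ steps, so $\|a-a'\|\le2sh\le sHr_0(a)$. If it is last, then $r_0(a')\le r_0(z)$. If it is isolated, then $H^2r_0(a')<2h$. In both cases $r_0(a')\le r_0(a)/2$.
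\end{proof}

\subsection{The aggregator}

The following three objects depend on a sketch $r$ alone.
\begin{itemize}[itemsep=1pt]
\item The \emph{sites} of $r$ are its $\lambda_1$-deep centers.
\item $\grp_r(x)$ is the component of $a_r(x)$ in the subgraph of $\GG_r(\lambda_2)$ induced on the centers of $r$.
\item $\loc_r(x)$ is the first center in the component of $a_r(x)$ in the subgraph of $\GG_r(\lambda_3)$ induced on the centers of $r$.
\end{itemize}
In the last two items, a center that is not deep counts as a component by itself.

\begin{algorithm}[ht]
\caption{$\Agg(\nu)$}
\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item If $\kappa(\nu)<3/4$, return $K$ copies of the origin.
\item Let $\tilde\nu$ be $\nu$ reweighted in proportion to $\omega_\nu(r)=\max\{0,2\fr_\nu(r)-1\}$.
\item For $r\sim\tilde\nu$, let $\mu$ be the expected counting measure of the sites of $r$, and let
\[
y(u)=\E[\loc_r(u)],\qquad G(u,u')=\Pr[\grp_r(u)=\grp_r(u')].
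\]
\item For each $v$ with $\mu\{y=v\}>0$, take the integral operator with kernel $G$ on $L^2(\{y=v\},\mu)$. For each positive eigenvalue $\chi$, with multiplicity, output the center $\min\{1,K\chi\}\cdot v$.
\item Add copies of the origin until there are $K$ centers.
\end{enumerate}
\end{algorithm}

The eigenvalues provide a continuous count of the centers at a location. As two groups merge or a site disappears, an eigenvalue tends to zero and the corresponding center retreats to the origin. The next claim will imply that Step 4 produces at most $K$ centers.

\begin{Claim}\label{clm:color}
Let $u,u'$ be sites of sketches in $\RR$, and let $r,r'\in\RR$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $u,u'$ have the same color, then $\grp_r(u)=\grp_r(u')$.
\item If $\grp_r(u)=\grp_r(u')$, then $\loc_{r'}(u)=\loc_{r'}(u')$.
\item $\|\loc_r(u)-u\|\le sHr_0(u)$.
\end{enumerate}
\end{Claim}

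\begin{proof}
By Lemma~\ref{lem:transfer}(a,d), sites of the same color are adjacent in $\GG_{r_0}(\lambda_1^4)$. By Lemma~\ref{lem:transfer}(c), the points $u,u',a_r(u),a_r(u')$ are then pairwise adjacent in $\GG_r(\lambda_2)$. This proves (a). Taking $u'=u$ also shows that $u$ is always adjacent to $a_r(u)$ in $\GG_r(\lambda_2)$.

In (b) there is therefore a path from $u$ to $u'$ in $\GG_r(\lambda_2)$. By Lemma~\ref{lem:transfer}(c), its image under $a_{r'}$ is a walk on centers of $r'$ in $\GG_{r'}(\lambda_3)$.

For (c), the site $u$ is connected to $\loc_r(u)$ in $\GG_r(\lambda_3)\subseteq\GG_{r_0}(\lambda_4)$. Apply Lemma~\ref{lem:diam}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Suppose $\kappa(\nu)\ge3/4$. Then $\nu$ has a hub, and $\E_\nu\omega_\nu\ge2\kappa(\nu)-1\ge1/2$. Let $r_0$ be any hub. A sketch of positive weight has a common friend with $r_0$, so $\tilde\nu$ is supported on $\RR$.

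Let $I$ be the set of colors of sites of sketches in $\RR$. By Claim~\ref{clm:color}, the values $\grp_r(i)$ and $\loc_r(i)$ are well defined for $i\in I$ and $r\in\RR$. Partition $I$ into \emph{blocks}, using the transitive closure of the relation ``$\grp_r(i)=\grp_r(j)$ for some $r\in\RR$''. The blocks depend only on $r_0$, and each $\loc_r$ is constant on each block. Let $n_i(r)$ be the number of sites of $r$ of color $i$, and put
\[
\Phi(r)=\Big((n_i(r))_{i\in I},\ (\mathbf 1[\grp_r(i)=\grp_r(j)])_{i,j\in I},\ (\loc_r(i))_{i\in I}\Big).
\]
Set $\Phi=0$ outside $\RR$. Then $\|\Phi\|\le2K$ in the Euclidean norm. Write $\bar\Phi=\E_{\tilde\nu}\Phi=((\mu_i),(G_{ij}),(y_i))$.

The matrix $(G_{ij})$ is positive semidefinite, has unit diagonal, and vanishes between different blocks. The operator in Step 4 has the same positive eigenvalues as the matrix $(\sqrt{\mu_i\mu_j}\,G_{ij})$ restricted to $\{i:y_i=v\}$, and this index set is a union of blocks. So the output has the following description.
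\begin{quote}
$(*)$ For each block $Y$, with common value $y_Y$ of the $y_i$, and each of the $|Y|$ eigenvalues $\chi$ of $(\sqrt{\mu_i\mu_j}\,G_{ij})_{i,j\in Y}$, output $\min\{1,K\chi\}\cdot y_Y$. Add $K-|I|$ copies of the origin.
\end{quote}
In particular, $\Agg(\nu)$ is a well-defined $K$-tuple in $\BB$.

\emph{Part 1.} Given $x$, take $a$ from Lemma~\ref{lem:descent}. For $r\in\RR$, the point $u=a_r(a)$ is a site of $r$ by Lemma~\ref{lem:transfer}(c). It satisfies $\|u-a\|\le L^2r_0(x)$ and $r_0(u)\le(1+L^2)r_0(x)$. By Claim~\ref{clm:color}(c),
\[
\|y(u)-x\|\le\big(1+2sH+L^2+sH(1+L^2)\big)r_0(x)\le sH^2r_0(x).
\]
For $r\sim\tilde\nu$, the site $u$ has some particular color $i$ with probability at least $1/K$. So the matrix of the block of $i$ has a diagonal entry $\mu_i\ge1/K$, and hence an eigenvalue at least $1/K$. Thus $y_i$ itself is output.

\emph{Part 2.} Choose $r_0$ with $\fr_\nu(r_0)\ge0.8$, and let
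\[
f(r)=\tfrac12\Big(\omega_\nu(r)\Phi(r)/(2K),\ \omega_\nu(r),\ \fr_\nu(r),\ \mathbf 1[r\text{ is a friend of }r_0]\Big).
\]
Write $e=\err_f(\nu,\nu')$. Since $d_W\le2\sqrt K$ always, we may assume $e\le1/100$. Then $\kappa(\nu')\ge0.8-2e$ and $\fr_{\nu'}(r_0)\ge0.8-2e$. So $(*)$ describes both outputs, with the same blocks.

Passing from $\nu$ to $\nu'$ changes $\E[\omega\Phi]$ by at most $4Ke$ and $\E[\omega]$ by at most $2e$. Their quotient $\bar\Phi$ therefore changes by at most $\zeta=16Ke$.

Within a block, let $D=\operatorname{diag}(\mu_i)$. Both $D$ and $G$ have operator norm at most $K$. By Weyl's inequality, changing $G$ moves each ordered eigenvalue of $D^{1/2}GD^{1/2}$ by at most $K\zeta$. This matrix has the same spectrum as $G^{1/2}DG^{1/2}$, so changing $D$ also moves each by at most $K\zeta$. Every center in $(*)$ thus moves by at most $(2K^2+1)\zeta$, which proves the bound.

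\emph{Part 3.} The inequality $r\le Lr'$ holds everywhere if and only if $r(a)\le L\rho_a$ for every pair $(a,\rho_a)$ of $r'$. So friendship is easy to test. A basin is a component of a union of at most $K$ balls, and the minimum of $r$ on it is the least $\rho_a$ among its balls. So depth is easy to test as well. What remains is linear algebra on finitely many sites.
\end{proof}

We also need to control $\err_f$ under sampling. Consider a randomized procedure that reads $m$ independent draws from a distribution $P$, on any domain, and returns a sketch. Let $\nu_P$ be the law of that sketch. For a database $X$, the draws are with replacement.

\begin{lemma}\label{lem:sample}
Let $\|f\|\le1$. If $X,X'$ are neighbors of size $n$, then $\err_f(\nu_X,\nu_{X'})\le4m/n$. If $X\sim P^n$ and $\beta\le1/2$, then $\err_f(\nu_P,\nu_X)=O\big(m\sqrt{\log(1/\beta)/n}\big)$ with probability at least $1-\beta$.
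\end{lemma}

\begin{proof}
Replacing a point changes $\nu_X$ by at most $m/n$ in total variation, and $\err_f(\nu,\cdot)$ is $4$-Lipschitz in total variation. This gives the first statement. By McDiarmid's inequality, it remains to bound the expectation in the second statement by $O(m/\sqrt n)$. We may assume $m^2\le n$.

Let $g$ be any fixed function with $\|g\|\le1$. The $m$ sampled indices are distinct except with probability at most $m^2/(2n)$. So the mean of $\E_{\nu_X}g$ is within $m^2/n$ of $\E_{\nu_P}g$. By Efron--Stein its variance is $O(m^2/n)$. Hence $\E\|\E_{\nu_X}g-\E_{\nu_P}g\|=O(m/\sqrt n)$. Taking $g=f$ handles the second term of $\err_f$.

For the first term, draw $r\sim\nu_X$ and replace the points that were read by fresh ones. This gives $X'\sim P^n$ independent of $r$, with $|\fr_{\nu_X}(r)-\fr_{\nu_{X'}}(r)|\le m^2/n$. Now apply the previous bound to $X'$, with $g$ the indicator of being a friend of $r$.
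\end{proof}

\section{Sketching a Separated Instance}\label{sec:sketch}

From now on $t,\phi,\eta$ are as in Theorem~\ref{thm:main} and $K=k+t$. Set
\[
\gamma=\eta/1000,\qquad A=68/\eta,\qquad L=(208A)^2,\qquad M=25(t+1)H^2\sqrt k,
\]
where $H=L^{O(1)}$ is as in Section~\ref{sec:agg}. Let $\sigma\in(0,\eta\tau/4]$ be an accuracy parameter. The integers $N$ and $m_0$ are chosen below. Algorithm \texttt{Sketch} reads $m=2Nm_0$ points, and we write $\nu_P$ for the law of its output.

\begin{algorithm}[ht]
\caption{\texttt{Sketch}}
\textbf{Input:} Sample access to a distribution $P$ on $\BB$.

\textbf{Tool used:} The algorithm of Theorem~\ref{thm:abs}, with $\alpha=1/(t+1)$.
\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item Perform $N$ independent \emph{trials}, each as follows.
\begin{enumerate}[itemsep=0pt]
\item Run the tool on $m_0$ samples and project its centers onto $\BB$. Call the result $Z$.
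\item Let $\hat P$ be the empirical distribution of $m_0$ fresh samples. Put $\hat U=\cost_{\hat P}(Z)+\sigma$ and $\hat\Delta=(1+\eta)\hat U/(t+1)$.
\item For $z\in Z$, let $\hat b_z=\min\{\rho:\rho^2\hat P(B(z,\rho))\ge\hat U\}$.
\item \emph{Flag} $z$ if, under $\hat P$, its cell has mass $\hat w_z>0$ and cost at most $\gamma^2\hat\Delta/4$. In that case put $\hat R_z=(\hat\Delta/\hat w_z)^{1/2}$.
\end{enumerate}
\item Split the flagged centers of all trials into groups, joining $z$ and $z'$ whenever $\|z-z'\|\le\hat R_z/10$.
\item List the pairs $(z,\hat b_z)$ of the first trial. For each group with $\hat pN$ members, where $\hat p>1/2$, also list
\[
\Big(\hat z,\ \frac{(t+1)\hat R}{M(\hat p-1/2)}\Big).
\]
Here $\hat z$ is the mean of the group and $\hat R$ is the value $\hat R_z$ of its first member.
\item Scan the list by increasing radius. Keep $(a,\rho)$ if $a$ is farther than $12A\rho$ from every center kept so far. Return the kept pairs, truncated to the first $K$.
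\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:sketch}
There are $m=\poly(k,t,1/\eta,1/\sigma)$ and $\Gamma=((t+1)/\eta)^{O(1)}$, with $\Gamma\ge1$ independent of $\sigma$, such that every $P\in\PP(\phi,\tau)$ satisfies
\[
\kappa(\nu_P)\ge0.98\qquad\text{and}\qquad\cost_P(\Agg(\nu_P))\le\Gamma\cdot(\opt_k(P)+\sigma).
\]
\end{theorem}

For the proof, fix $P\in\PP(\phi,\tau)$ and optimal centers $C^*=\{c_1^*,\dots,c_k^*\}$. Put
\[
T=\opt_{k-1}(P),\qquad U=(1+\eta)\opt_k(P)+\sigma,\qquad\Delta=\frac{(1+\eta)U}{t+1}.
\]
The choice of $\eta$ and $\sigma$ gives
\begin{equation}\label{eq:gap}
U+\Delta\le(1+\eta)\tfrac{t+2}{t+1}U\le(1+\eta)^2(1-4\eta)T+4\sigma\le T\le1 .
\end{equation}
A \emph{solution} is a set $Z\subseteq\BB$ of at most $k$ centers with cost at most $U$. In particular $C^*$ is a solution. By~\eqref{eq:gap}, a solution has exactly $k$ centers, and each of its cells has positive mass.

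\subsection{Radii and peaks}

Define $b(x)=\min\{\rho:\rho^2P(B(x,\rho))\ge U\}$. This function is positive and $1$-Lipschitz, and it is at most $2$ on $\BB$. If $Z$ is a solution and $z\in Z$ has a cell of mass $w_z$, then
\begin{equation}\label{eq:b}
\dist(x,Z)\le2b(x)\ \text{ for all }x,\qquad\qquad w_z\,b(z)^2\le2U .
\end{equation}
If the first inequality failed, the points of $B(x,b(x))$ alone would cost more than $U$. For the second, Markov's inequality puts at least half of the mass of the cell within $\sqrt{2U/w_z}$ of $z$.

Call a center $z$ of a solution \emph{tight} if its cell costs at most $\gamma^2\Delta$, and then put $R_z=\sqrt{\Delta/w_z}$. A tight center is always considered together with the solution it comes from.

\begin{lemma}\label{lem:tight}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item A tight center $z$ is at distance at least $(1-\gamma)R_z$ from the other centers of its solution. In particular $w_z\ge\Delta/5$.
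\item Distinct tight centers $z,z'$ of one solution satisfy $\|z-z'\|\ge(1-2\gamma)\sqrt{R_z^2+R_{z'}^2}$.
\item Let $z,z'$ be tight centers of any solutions, with $\|z-z'\|\le\max\{R_z,R_{z'}\}/4$. Then $R_z,R_{z'}$ are within a factor $1+\gamma$, and $\|z-z'\|\le3\gamma\min\{R_z,R_{z'}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:gap}, reducing a solution to $k-1$ centers adds at least $\Delta$ to its cost.

(a) Reassign the cell of $z$ to another center, at distance $D$. By Minkowski's inequality the cell now costs at most $(\gamma\sqrt\Delta+D\sqrt{w_z})^2$, and this must be at least $\Delta$. The bound on $w_z$ follows from $D\le2$.

(b) Replace $z,z'$ by their mean with weights $w_z,w_{z'}$. By Minkowski's inequality and the equality case of~\eqref{eq:var}, the two cells now cost at most
\[
\Delta\cdot\Big(\sqrt2\gamma+\|z-z'\|\big/\sqrt{R_z^2+R_{z'}^2}\Big)^2 .
\]
This too must be at least $\Delta$.

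(c) Assume $R_z\ge R_{z'}$. By Markov's inequality, the part of the cell of $z'$ within $R_{z'}/5$ of $z'$ has mass $w\ge(1-25\gamma^2)w_{z'}$. This part is within $0.45R_z$ of $z$, so by (a) it lies in the cell of $z$. Thus $w_z\ge w$, which gives $R_z\le(1+\gamma)R_{z'}$. Minkowski's inequality on the same part gives $\sqrt w\,\|z-z'\|\le2\gamma\sqrt\Delta$, so $\|z-z'\|\le3\gamma R_{z'}$.
\end{proof}

By (c), the condition $\|z-z'\|\le\max\{R_z,R_{z'}\}/4$ is an equivalence relation on tight centers. We call its classes \emph{peaks}. By (a), a solution has at most one center in each peak.

For each peak $\pi$ fix a member $z_\pi$, write $R_\pi=R_{z_\pi}$, and let $V_\pi=B(z_\pi,R_\pi/10)$. These balls are pairwise disjoint. The ball $V_\pi$ lies in the cell of $z_\pi$, and Markov's inequality gives
\begin{equation}\label{eq:core}
P(V_\pi)\ge(1-100\gamma^2)\Delta/R_\pi^2\ge\Delta/6 .
\end{equation}
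Hence there are at most $6/\Delta\le6(t+1)/\sigma$ peaks.

Call a trial \emph{valid} if all of the following hold.
\begin{itemize}[itemsep=0pt]
\item $Z$ is a solution, and $b(z)/2\le\hat b_z\le2b(z)$ for all $z\in Z$.
\item Every flagged $z$ is tight and has $R_z/1.5\le\hat R_z\le1.5R_z$.
\item Every center whose cell costs at most $\gamma^2\Delta/10$ is flagged.
\end{itemize}

\begin{Claim}\label{clm:valid}
For some $m_0=\poly(k,t,1/\eta,1/\sigma,\log N)$, a trial is valid with probability at least $1-1/(200N)$.
\end{Claim}

\begin{proof}
Let $e=\gamma^2\sigma/(100(t+1))$, so that $e\le\gamma^2\Delta/100$. Each event below fails with probability at most $1/(1000N)$ for a suitable $m_0$.

By Theorem~\ref{thm:bdl} and McDiarmid's inequality, the first sample estimates all costs to within $e$. Its optimal $(k-1)$-means cost is then at least $U+\Delta-e>\frac{t+2}{t+1}(\opt_k(P)+e)$, so Theorem~\ref{thm:abs} applies. Thus $\cost_P(Z)\le(1+\eta)\opt_k(P)+3e\le U$.

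By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, the second sample estimates to within $e$ the cost of $Z$, the mass and cost of each cell, and the masses of all balls centered in $Z$. So $\hat U\in[U/2,2U]$ and $\hat\Delta\in[\Delta/2,2\Delta]$.

At $\rho=2b(z)$ we have $\rho^2\hat P(B(z,\rho))\ge4U-16e\ge\hat U$. For $\rho<b(z)/2$ the same quantity is less than $U/4+e<\hat U$. This bounds $\hat b_z$.

A flagged cell costs at most $\gamma^2\Delta/2+e$, so its center is tight. Tight cells have mass at least $\Delta/5$, so their masses are estimated to within one percent. This bounds $\hat R_z$. Finally, a cell of cost at most $\gamma^2\Delta/10$ has positive empirical mass and empirical cost at most $\gamma^2\Delta/8$, so it is flagged.
\end{proof}

Conditioned on a trial being valid, let $p_\pi$ be the probability that it flags a member of $\pi$. When $p_\pi>0$, let $\bar z_\pi$ be the expected position of that member, given that there is one. By Lemma~\ref{lem:tight}(c),
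\begin{equation}\label{eq:zbar}
\|\bar z_\pi-z\|\le3\gamma R_z\qquad\text{for every }z\in\pi .
\end{equation}
The peak is \emph{popular} if $p_\pi>1/2$. The function that \texttt{Sketch} approximates is
\[
r_*(x)=\min\Big\{b(x),\ \min_{\pi\text{ popular}}\big(\|x-\bar z_\pi\|+\rho_\pi\big)\Big\},\qquad\rho_\pi=\frac{(t+1)R_\pi}{M(p_\pi-1/2)} .
\]

\subsection{There is room for all popular peaks}

The next lemma is where the value of the threshold is used.

\begin{lemma}\label{lem:room}
There is a set $C\subseteq\BB$ of at most $k+t$ points that contains $\bar z_\pi$ for every popular $\pi$, and satisfies $\dist(x,C)\le A\,r_*(x)$ for all $x$.
\end{lemma}

\begin{proof}
Assign each popular peak $\pi$ to an optimal center $a_\pi\in C^*$ nearest to $\bar z_\pi$, and put $u_\pi=\|\bar z_\pi-a_\pi\|/R_\pi$. Call $a\in C^*$ \emph{replaceable} if some peak assigned to it has $u_\pi\le1-\eta/10$. Let $C$ consist of the points $\bar z_\pi$ of the popular peaks and the optimal centers that are not replaceable.

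\emph{The size of $C$.} Suppose that $j$ peaks are assigned to $a$. Let $e_a=j-1$ if $a$ is replaceable, and $e_a=j$ otherwise. Then $|C|\le k+e$, where $e=\sum_ae_a$. We claim that
\begin{equation}\label{eq:charge}
\sum_{\pi:\,a_\pi=a}u_\pi^2\ \ge\ (1-\eta/10)^2e_a .
\end{equation}
This is immediate if $a$ is not replaceable. For the other case, note that two popular peaks $\pi,\pi'$ are flagged together in some valid trial, because $p_\pi+p_{\pi'}>1$. Lemma~\ref{lem:tight}(b,c) and~\eqref{eq:zbar} therefore give
\[
\|\bar z_\pi-\bar z_{\pi'}\|^2\ge(1-8\gamma)^2(R_\pi^2+R_{\pi'}^2).
\]
Apply~\eqref{eq:var} to the $j$ peaks assigned to $a$, with weights $R_\pi^{-2}$. This yields
\[
\sum_\pi u_\pi^2\ \ge\ (1-8\gamma)^2\,\frac{\sum_{\{\pi,\pi'\}}(R_\pi^{-2}+R_{\pi'}^{-2})}{\sum_\pi R_\pi^{-2}}=(1-8\gamma)^2(j-1),
\]
which proves~\eqref{eq:charge}.

Now consider the peaks assigned to centers with $e_a\ge1$. There are at most $2e$ of them. For $x\in V_\pi$ we have
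\[
u_\pi R_\pi=\dist(\bar z_\pi,C^*)\le\dist(x,C^*)+\|x-\bar z_\pi\|.
\]
By tightness and~\eqref{eq:zbar}, $\int_{V_\pi}\|x-\bar z_\pi\|^2dP\le16\gamma^2\Delta$. Apply Minkowski's inequality on the disjoint union of these balls, and use~\eqref{eq:core} and~\eqref{eq:charge}. The result is
\[
(1-\gamma)(1-\eta/10)\sqrt{e\Delta}\ \le\ \sqrt U+4\gamma\sqrt{2e\Delta}.
\]
Hence $(1-\eta/5)^2e\Delta\le U$, and so
\[
e\le\frac{t+1}{(1+\eta)(1-\eta/5)^2}<t+1 .
\]
Since $e$ is an integer, $e\le t$.

\emph{The distances to $C$.} Let $a$ be replaceable because of the peak $\pi$. We first show that $R_\pi\le22b(a)/\eta$. Let $Z$ be the solution containing $z=z_\pi$. By Lemma~\ref{lem:tight}(a) and~\eqref{eq:zbar}, every other center of $Z$ is at distance at least $(\eta/10-4\gamma)R_\pi\ge\eta R_\pi/11$ from $a$. By~\eqref{eq:b}, some center of $Z$ is within $2b(a)$ of $a$. If that center is not $z$, the bound follows. If it is $z$, then $b(z)\le3b(a)$. Also $b(z)\ge R_\pi/3$, because $B(z,R_\pi/3)$ lies in the cell of $z$ and $\Delta/9<U$. So in this case $R_\pi\le9b(a)$.

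Now take any $x$, and let $a$ be its nearest optimal center. Then $\|x-a\|\le2b(x)$ and $b(a)\le3b(x)$. Either $a\in C$, or $a$ is within $22b(a)/\eta$ of $C$. In both cases $\dist(x,C)\le A\,b(x)$. Since $C$ contains every popular $\bar z_\pi$, the same bound holds with $r_*$ in place of $b$.
\end{proof}

Let $r_0$ be the sketch with pairs $(a,r_*(a))$ for $a\in C$, where $C$ is the set just constructed. Since $r_*$ is $1$-Lipschitz,
\begin{equation}\label{eq:r0}
r_*\le r_0\le3A\,r_*,\qquad\text{and}\qquad r_0=r_*\text{ on }C .
\end{equation}

\begin{lemma}\label{lem:few}
We have $s(r_0)\le50(t+1)/\gamma^2$ and $\E_{x\sim P}\,r_*(x)^2=O((t+1)U/\gamma^2)$.
\end{lemma}

\begin{proof}
Let $X_i$ be the cell of $c_i^*$, and let $w_i$ be its mass. If $c_i^*$ is tight, let $\pi_i$ be its peak, and write $p_i=p_{\pi_i}$ and $R_i=R_{c_i^*}$. Otherwise put $p_i=0$. For a valid trial with centers $Z$, let
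\[
E_i=\int_{X_i}\big(\|x-c_i^*\|^2+\dist(x,Z)^2\big)\,dP .
\]
Then $\sum_iE_i\le2U$ and $w_i\dist(c_i^*,Z)^2\le2E_i$.

At most $2(t+1)/\gamma^2$ indices have $E_i>\gamma^2\Delta$. For every other index, $c_i^*$ is tight and has a center of $Z$ within $2\gamma R_i$. These centers are distinct by Lemma~\ref{lem:tight}(a). At most $10(t+1)/\gamma^2$ of them are unflagged, and each flagged one belongs to the corresponding peak $\pi_i$. Taking expectations gives $\sum_i(1-p_i)\le12(t+1)/\gamma^2$. Call $i$ \emph{settled} if $p_i\ge3/4$. At most $48(t+1)/\gamma^2$ indices are unsettled.

Let $i$ be settled, and write $\bar z_i=\bar z_{\pi_i}$. By~\eqref{eq:zbar} and Lemma~\ref{lem:tight}(a), the peak $\pi_i$ is assigned to $c_i^*$ and makes it replaceable. Every point of $C$ other than $\bar z_i$ is therefore another optimal center, or comes from another peak. In either case it is at distance at least $R_i/5$ from $\bar z_i$. On the other hand,
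\[
r_0(\bar z_i)\le\rho_{\pi_i}\le\frac{4(t+1)R_{\pi_i}}{M}<\frac{R_i}{5H^2\sqrt k}.
\]
So $\bar z_i$ is isolated. These points are distinct and $|C|\le k+t$, which bounds $s(r_0)$.

For the second statement, $\E\,r_*^2\le2U+2\sum_iw_ir_*(c_i^*)^2$. By~\eqref{eq:b}, an unsettled index contributes at most $2U$ to the sum. For a settled index,
\[
w_ir_*(c_i^*)^2\le2w_i\|c_i^*-\bar z_i\|^2+2\Delta/k .
\]
When a valid trial flags a member of $\pi_i$, that member is the center of $Z$ nearest to $c_i^*$. So Jensen's inequality gives $w_i\|c_i^*-\bar z_i\|^2\le\frac43\cdot2\,\E[E_i]$, where the expectation is over valid trials. The settled indices thus contribute $O(U)$ in total.
\end{proof}

\begin{lemma}\label{lem:good}
For some $N=O(M^2\log((t+1)/\sigma))$, with probability at least $0.99$ the output of \texttt{Sketch} is within a factor $\sqrt L$ of $r_0$.
\end{lemma}

\begin{proof}
All trials are valid with probability at least $0.995$. Condition on this event. By Lemma~\ref{lem:tight}(c), Step 2 then groups the flagged centers exactly by peak. By Hoeffding's inequality and a union bound over the peaks, with probability at least $0.995$ every peak has $|\hat p-p_\pi|\le1/(2M)$, and every peak with $\hat p>1/2$ has $\|\hat z-\bar z_\pi\|\le R_\pi/M$.

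Let $\hat r$ be the function defined by the list of Step 3. We compare its terms with those of $r_*$.
\begin{itemize}[itemsep=1pt]
\item By~\eqref{eq:b}, the pairs of the first trial define a function between $b/2$ and $8b$.
\item Suppose $M(p_\pi-1/2)\ge1$. The listed radius lies in $[\rho_\pi/3,4\rho_\pi]$, and $\|\hat z-\bar z_\pi\|\le\rho_\pi/2$. So the terms of $\pi$ in $\hat r$ and in $r_*$ are within a factor $5$.
\item Suppose $M(p_\pi-1/2)<1$. If $\pi$ has a term in $r_*$, its radius is at least $(t+1)R_\pi$. If it has a term in $\hat r$, its radius is at least $(t+1)R_\pi/3$. By~\eqref{eq:b}, we have $b\le2(t+1)R_\pi$ at the centers of these terms. So the terms are at least $b/2$ and $b/6$, respectively.
\end{itemize}
Together these give $r_*/6\le\hat r\le16r_*$.

By Lemma~\ref{lem:room}, every listed pair $(a,\rho)$ has $\dist(a,C)\le6A\hat r(a)\le6A\rho$. Two kept centers therefore cannot share a nearest point of $C$, so nothing is truncated in Step 4. A discarded pair $(a,\rho)$ is within $12A\rho$ of a kept pair whose radius is at most $\rho$. So the output $r$ satisfies $\hat r\le r\le13A\hat r$. With~\eqref{eq:r0} we obtain $r_0/(18A)\le r\le208A\,r_0$.
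\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
By Lemma~\ref{lem:good}, $\kappa(\nu_P)\ge0.99^2$ and $r_0$ is a hub of $\nu_P$. By Theorem~\ref{thm:agg}(1), inequality~\eqref{eq:r0} and Lemma~\ref{lem:few},
\[
\cost_P(\Agg(\nu_P))\le s(r_0)^2H^4\cdot9A^2\cdot\E\,r_*^2\le((t+1)/\eta)^{O(1)}\cdot U.\qedhere
\]
\end{proof}

\section{The Core Centers}\label{sec:core}

It remains to remove the additive term $\sigma$ and to sharpen the ratio for small $\phi$. One averaging step does both. For a tuple $C=(c_1,\dots,c_K)$ in $\BB$, put
\[
h=\frac\tau{20},\qquad h_i=\max\Big\{h,\ \frac15\min_{j\ne i}\|c_i-c_j\|\Big\}.
\]
Let $\psi_i(x)$ be the value $2-\|x-c_i\|/h_i$ clipped to $[0,1]$. Define $\Step_P(C)=(c_1',\dots,c_K')$ by
\[
c_i'=c_i+\frac{\E_P[\psi_i(x)(x-c_i)]}{\max\{h,\ \E_P\psi_i\}} .
\]
Note that $\|c_i'-c_i\|\le2h_i$. All denominators are at least $h$. So for every $P$, the map $\Step_P$ is $\poly(K/\tau)$-Lipschitz in $d_W$. For fixed $C$, it is also a $\poly(K/\tau)$-Lipschitz function of $2K$ expectations of bounded functions.

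\begin{lemma}\label{lem:step}
Let $T=\opt_{k-1}(P)\ge\tau$ and $C'=\Step_P(C)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\cost_P(C')=O(\cost_P(C))$.
\item If $\cost_P(C)\le\tau^3/10^5$, then $\cost_P(C')\le3\opt_k(P)$.
\item If $K=k$ and $\cost_P(C)\le T/10^4$, then $\cost_P(C')\le\opt_k(P)+O(\opt_k(P)^2/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a bound that always holds. Let the cell of $c_i$ in $C$ have mass $w$ and cost $o$. If $h_i=h$, then $w\|c_i'-c_i\|^2\le4h^2w$. Otherwise $\psi_i$ is supported in the cell. In that case, if $o\ge wh_i^2/2$, then $w\|c_i'-c_i\|^2\le8o$. If instead $o<wh_i^2/2$, then $\E\psi_i\ge w/2$ by Markov's inequality, and $w\|c_i'-c_i\|^2\le2o$ by Cauchy--Schwarz. Summing gives
\begin{equation}\label{eq:crude}
\cost_P(C')\le18\cost_P(C)+8h^2 .
\end{equation}

Next suppose that $\theta:=\max\{\cost_P(C),\opt_k(P)\}$ is at most $T/10^4$. Let the cell of the optimal center $c_i^*$ have mass $w_i$ and cost $o_i$, and let $D_i=\min_{j\ne i}\|c_i^*-c_j^*\|$. Deleting $c_i^*$ shows that $w_iD_i^2\ge T/2$. Hence $w_i\ge\tau/8$ and $D_i\ge\tau/2$.

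Let $e_i=\dist(c_i^*,C)$. Then $\sum_iw_ie_i^2\le4\theta$, so $e_i\le D_i/30$. We may therefore number $C$ so that $c_i$ is nearest to $c_i^*$ for $i\le k$. It follows that $2h_i+e_i\le0.46D_i$, so $\psi_i$ is supported in the cell of $c_i^*$.

Call $i\le k$ \emph{wide} if $w_ih_i^2\ge\max\{4w_ie_i^2,8o_i\}$. For a wide index, $\psi_i=1$ on $B(c_i^*,h_i/2)$, so $\E\psi_i\ge w_i/2\ge h$. Since $c_i^*$ is the mean of its cell $X_i$,
\[
\|c_i'-c_i^*\|=\frac{\big\|\int_{X_i}(1-\psi_i)(x-c_i^*)\,dP\big\|}{\E\psi_i}\le\frac{4o_i}{w_ih_i},
\qquad\text{so}\qquad
w_i\|c_i'-c_i^*\|^2\le\frac{16o_i^2}{w_ih_i^2}\le2o_i .
\]
For any other index, $w_i\|c_i'-c_i^*\|^2\le w_i(e_i+2h_i)^2=O(w_ie_i^2+o_i)$. Now use
\[
\cost_P(C')\le\opt_k(P)+\sum_{i\le k}w_i\|c_i'-c_i^*\|^2 .
\]
This gives three conclusions, for $\theta\le T/10^4$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\cost_P(C')=O(\theta)$.
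\item If $\theta\le\tau^3/10^5$, then $w_ih_i^2\ge\tau^3/3200\ge16\theta$. So every index is wide, and $\cost_P(C')\le3\opt_k(P)$.
\item If $K=k$, then $h_i\ge D_i/6$ and $w_ih_i^2\ge T/72$. So every index is wide, and the excess over $\opt_k(P)$ is $O(\sum_io_i^2/T)$.
\end{enumerate}

When $K=k$ we have $\theta=\cost_P(C)$, so (iii) proves (c). When $K>k$, the tuple $C$ may be cheaper than $\opt_k(P)$. In that case statements (a) and (b) are to be read with $\theta$ in place of $\cost_P(C)$, which is the form we use below. Statement (b) is then (ii). Statement (a) follows from (i) if $\theta\le T/10^4$, and from~\eqref{eq:crude} otherwise, because then $h^2=O(\theta)$.
\end{proof}

\begin{definition}[Core centers]
Run \texttt{Sketch} with $\sigma=\eta\tau^3/(10^6\Gamma)$. The \emph{core centers} of $P$ are
\[
F(P)=\Step_P(\Agg(\nu_P)).
\]
\end{definition}

The rule $F$ is deterministic, because it depends on the law $\nu_P$ and not on a draw from it.

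\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1--3]
Let $P\in\PP(\phi,\tau)$ and $C=\Agg(\nu_P)$. By Theorem~\ref{thm:sketch},
\[
\theta=\max\{\cost_P(C),\opt_k(P)\}\le\Gamma(\opt_k(P)+\sigma).
\]
If $\opt_k(P)\ge\sigma$, then Lemma~\ref{lem:step}(a) gives $\cost_P(F(P))=O(\theta)=O(\Gamma)\opt_k(P)$. Otherwise $\theta\le2\Gamma\sigma\le\tau^3/10^5$, and Lemma~\ref{lem:step}(b) gives ratio $3$.

Now let $t=0$. If $\opt_k(P)\le T/(2\cdot10^4\Gamma)$, then $\theta\le T/10^4$, and Lemma~\ref{lem:step}(c) gives ratio $1+O(\phi^2)$. Otherwise $\phi^2\ge1/(2\cdot10^4\Gamma)$, so the ratio $O(\Gamma)$ is $O(\Gamma^2\phi^2)$. This proves part 1.

On $\PP(\phi,\tau)$ we have $\kappa\ge0.98$. So Theorem~\ref{thm:agg}(2) and Lemma~\ref{lem:sample} apply. They bound the change in $\Agg$ by $O(K^4m/n)$ between neighbors, and by $O(K^4m\sqrt{\log(1/\beta)/n})$ between $P$ and a sample, with probability $1-\beta/2$.

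At the fixed tuple $C$, the expectations that define $\Step$ change by $O(1/n)$ between neighbors. Under sampling they change by $O(\sqrt{\log(K/\beta)/n})$, with probability $1-\beta/2$. The two Lipschitz properties of $\Step$ now give parts 2 and 3.
\end{proof}

The sensitivity argument used only that $\kappa(\nu_X)\ge0.8$. We record this: for some $S_0=\poly(k,t,1/\eta,1/\tau)$ and all neighbors $X,X'$,
\begin{equation}\label{eq:sens}
\kappa(\nu_X)\ge0.8\quad\Longrightarrow\quad d_W(F(X),F(X'))\le S_0/n .
\end{equation}

\section{Releasing the Core Centers Privately}\label{sec:private}

Privacy must hold on inputs that are not separated. By~\eqref{eq:sens}, it is enough to test $\kappa(\nu_X)$, which has low sensitivity and is easy to estimate.

\begin{algorithm}[ht]
\caption{\texttt{Private-Core-Centers}}
\textbf{Input:} Database $X\in\BB^n$ and parameters $\phi,\tau,t,\eps,\delta,\beta$.
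\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item Run \texttt{Sketch} on $X$ independently $J$ times, and let $\hat\nu$ be uniform on the results. Compute $\hat\kappa=\kappa(\hat\nu)$ and $\tilde C=\Step_X(\Agg(\hat\nu))$.
\item If $\hat\kappa+\mathrm{Lap}\big(\frac{4m+4}{\eps n}\big)<0.9$, return $K$ copies of the origin.
\item Apply to $\tilde C\in\R^{Kd}$ the Gaussian mechanism with parameters $(\eps/2,\delta/2)$ and sensitivity $(S_0+2)/n$. Return the $K$ noisy centers in uniformly random order.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
We may assume that $n$ exceeds a large constant times $m\log(1/(\beta\delta))/\eps$. For smaller $n$ we return copies of the origin, and the claimed error bound is trivial for a suitable $S$.

Call an outcome of Step 1 \emph{accurate} if $|\hat\kappa-\kappa(\nu_X)|\le1/n$ and, in case $\kappa(\nu_X)\ge0.8$, also $d_W(\tilde C,F(X))\le1/n$. We apply Lemma~\ref{lem:sample} to the procedure that reads one sketch and returns it. For the first condition, take $f=\fr_{\nu_X}$, so that $|\hat\kappa-\kappa(\nu_X)|\le\err_f(\nu_X,\hat\nu)$. For the second, take $f$ from Theorem~\ref{thm:agg}(2). It follows that for some $J=\poly(n,K,1/\tau,\log(1/(\beta\delta)))$ and every $X$, the outcome is accurate except with probability $\min\{\beta,\delta\}/4$.

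\emph{Privacy.} Fix neighbors $X,X'$ and an accurate outcome for each. The values $\kappa(\nu_X),\kappa(\nu_{X'})$ differ by at most $2m/n$. So the two estimates differ by at most $(2m+2)/n$.

If both estimates are below $0.85$, then each run stops in Step 2 with probability at least $1-\delta/2$. Otherwise both true values are at least $0.8$. By~\eqref{eq:sens}, the two tuples $\tilde C$ are then within $(S_0+2)/n$ in $d_W$. The output law of Step 3 does not depend on the order of $\tilde C$, so we may order the two tuples by an optimal matching. The Laplace and Gaussian mechanisms now apply, and we compose them.

In both cases the two conditional output laws satisfy the privacy inequality with parameters $(\eps,\delta/2)$. Averaging over independent outcomes of Step 1 on $X$ and $X'$ adds at most $2\cdot\delta/4$ for the inaccurate ones.

\emph{Utility.} If $X\in\PP(\phi,\tau)$, then $\kappa(\nu_X)\ge0.98$. Given an accurate outcome, Step 2 is passed with probability at least $1-\beta/4$. With probability at least $1-\beta/2$, the Gaussian noise has norm
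\[
O\Big(\frac{S_0\sqrt{\log(1/\delta)}}{\eps n}\big(\sqrt{Kd}+\sqrt{\log(1/\beta)}\big)\Big).
\]
The running time follows from Theorems~\ref{thm:abs} and~\ref{thm:agg}(3).
\end{proof}

\section{The Threshold Is Tight}\label{sec:lower}

The hard instances occupy $k+t+1$ locations, so a rule with $k+t$ centers must always neglect one of them. We vary the multiplicities so as to force different choices. Sperner's lemma then finds a database on which an insensitive rule neglects many locations at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof costs are sums rather than averages, and $m$ is an arbitrary positive integer. Put
\[
q=\Big\lfloor\frac{k}{2(t+1)}\Big\rfloor\ge2,\qquad\ell=k^{-2}.
\]
Choose $k+t+1$ locations in $[-1,1]$ as follows. There are $q$ \emph{groups}, each consisting of $t+1$ \emph{pairs}, and the two locations of a pair are at distance $\ell$. The remaining locations are singletons. There are fewer than $k$ pairs and singletons in total, so we can keep them at distance at least $1/k$ from one another.

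A database is \emph{admissible} if each singleton holds $qm$ points, each pair holds $2qm$ points, and the left location of each pair holds between $m$ and $qm$ points. Its size is $n=qm(k+t+1)\le k^2m$.

\emph{Admissible databases lie in $\PP(\phi,\tau)$.} Merging a pair costs between $m\ell^2/2$ and $qm\ell^2$. So merging any $t+2$ pairs costs at most $m/k^3$. A cluster containing two locations that do not form a pair costs at least $m/(2k^2)$, which is more. Hence $\opt_k$ is the sum of the $t+1$ smallest merging costs, and $\opt_{k-1}$ is the sum of the $t+2$ smallest. It follows that $\opt_k\le\frac{t+1}{t+2}\opt_{k-1}$ and $\opt_{k-1}\ge m\ell^2\ge nk^{-6}$.

\emph{The labeling.} Suppose that $F$ has sensitivity at most $k^{-4}$ at size $n$, and ratio
\[
\rho<\frac{k}{64(t+1)^2}\le\frac{q}{16(t+1)} .
\]
Let $Q=(q-1)m$. For $x\in\mathbb Z_{\ge0}^q$ with $\sum_jx_j=Q$, let $X(x)$ be the admissible database in which every left location of group $j$ holds $m+\max\{0,Q-qx_j\}$ points. Some coordinate has $x_j\ge Q/q$, so $\opt_k(X(x))\le(t+1)m\ell^2$. Therefore
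\begin{equation}\label{eq:lb}
\cost_{X(x)}\big(F(X(x))\big)<qm\ell^2/16 .
\end{equation}
There are more locations than centers, so some location is at distance at least $\ell/2$ from all centers. By~\eqref{eq:lb} it holds fewer than $qm$ points. It is therefore a left location in a group $j$ with $x_j>0$. Label $x$ by such a $j$.

\emph{The contradiction.} Take the $q$ vectors given by Lemma~\ref{lem:sperner}, and let $x$ be one of them. Each of the other databases can be reached from $X(x)$, through admissible databases, by at most $q^2(t+1)\le k^2/4$ replacements. Its centers are thus within $k^{-4}\cdot k^2/4=\ell/4$ of $F(X(x))$ in $d_W$. All $q$ labels occur, so every group has a location at distance at least $\ell/4$ from $F(X(x))$. These locations cost at least $qm\ell^2/16$ in total, contradicting~\eqref{eq:lb}.
\end{proof}

\begin{corollary}\label{cor:lower}
Let the parameters and the rule $F$ be as in Theorem~\ref{thm:lower}, and let $\zeta=k^{-4}/2$.
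\begin{enumerate}[itemsep=1pt]
\item For infinitely many $n$, no $(1,0.1)$-differentially private algorithm returns a tuple within $\zeta$ of $F(X)$ with probability $0.9$ on every $X\in\PP(\phi,\tau)$ of size $n$.
\item For every $n_0$, no algorithm that reads $n_0$ samples returns a tuple within $\zeta$ of $F(P)$ with probability $0.9$ on every $P\in\PP(\phi,\tau)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives arbitrarily large neighbors $X,X'\in\PP(\phi,\tau)$ for which the balls of radius $\zeta$ around $F(X)$ and $F(X')$ are disjoint. An accurate algorithm lands in the first ball with probability at least $0.9$ on $X$ and at most $0.1$ on $X'$. This contradicts privacy, since $0.9>0.1e+0.1$. It also rules out a learner once $n>2n_0$, since samples of size $n_0$ from $X$ and $X'$ are then within total variation $1/2$.
\end{proof}

Finally, the ratio $1+O(\phi^2)$ cannot be improved. As in the lower bound of~\cite{HL}, the obstacle is a small population midway between two clusters.

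\begin{theorem}\label{thm:small}
Let $k=2$, $\phi^2\le1/2$ and $\tau\le1/2$, and let $n\ge8/\phi^2$ be a multiple of $4$. Every rule with two centers and ratio $1+\phi^2/800$ has sensitivity at least $\phi^2/10$ at size $n$.
\end{theorem}

\begin{proof}
Choose a multiple $u$ of $1/n$ in $[\phi^2/8,\phi^2/4]$. Put masses $W,u,W'$ at the points $-1,0,1$ of the first axis, where $W+u+W'=1$. Let $W$ run from $1/4$ to $3/4-u$ in steps of $1/n$. These databases have $\opt_2\le u$ and $\opt_1\ge1/2$, so they lie in $\PP(\phi,\tau)$. On each of them the rule exceeds $\opt_2$ by at most $u^2/100$. In particular, it serves $-1$ and $1$ by different centers $c_1$ and $c_2$.

If $c_1$ also serves $0$, then the cost equals
\[
u-\frac{u^2}{W+u}+(W+u)\Big\|c_1-\Big(-1+\frac u{W+u}\Big)\Big\|^2+W'\|c_2-1\|^2 .
\]
The first two terms add up to at least $\opt_2$, so both norms are at most $u/5$. The first coordinate of $c_1+c_2$ is then at least $0.6u$. Symmetrically, if $c_2$ serves $0$, that coordinate is at most $-0.6u$.

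When $W=1/4$, the second option exceeds the optimum by at least $u^2\big(\frac1{W+u}-\frac1{W'+u}\big)>u^2$. So the first option is forced. At the other end the second is forced. Between some two neighbors the coordinate therefore jumps by at least $1.2u$, and there $d_W\ge1.2u/\sqrt2\ge\phi^2/10$.
\end{proof}

\section{Discussion and Open Problems}

The separation of an input determines exactly how many centers can be chosen stably at a constant ratio. Several quantitative and structural questions remain.

Our constants are very large, and we have not optimized the polynomial $S$. Since $S$ is polynomial in $1/\tau$, the privacy guarantee is informative only when $\tau\ge n^{-c}$ for a small constant $c>0$. The algorithm of~\cite{SSS} tolerates much smaller values of $\opt_{k-1}$, at the price of an error that does not vanish. What is the best dependence on $k$ and $\tau$? How fast must the ratio grow as $\phi^2$ approaches the threshold? Our rule also takes $\phi$ and $\tau$ as parameters, and a rule that adapts to them would be preferable.

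Lemma~\ref{lem:room} relies on~\eqref{eq:var}, which is special to squared Euclidean distances. We do not know the corresponding thresholds for $k$-median. Finally, Algorithm \texttt{Sketch} reads raw samples. It is open whether a rule that reaches the threshold can be estimated efficiently in the local model.

\end{document}
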